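\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{{\mathbb H}^n}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\Har}{\mathcal H}
\newcommand{\dL}{\partial\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{When nonnegativity forces convexity on the hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic form which is nonnegative on the hyperboloid $\Hn$ is known to be
geodesically convex there. For $n\ge2$, we determine all closed, isometry
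invariant linear spaces of continuous functions in which nonnegativity implies
convexity. The nonnegative members of such a space are necessarily polynomials.
They have degree at most three, with a single exception: the quintic forms
solving the wave equation, plus constants, on the hyperbolic plane. We also
determine the degrees in which non-global local minimizers appear, prove a
convexity version of Finsler's lemma in every degree, and show that recognizing
hyperbolically convex cubic forms is NP-hard.
\end{abstract}

\section{Introduction}

A lower bound for a function usually says nothing about its convexity. Quadratic
functions on the Euclidean space are the familiar exception. Ferreira, N\'emeth
and Zhu \cite{FNZ1} found a hyperbolic counterpart: a quadratic form on
$\R^{n+1}$ is convex along the geodesics of the hyperboloid $\Hn$ if and only if
it is bounded from below on $\Hn$, and if and only if it is nonnegative on the
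boundary of the Lorentz cone. They treated non-homogeneous quadratic functions
in \cite{FNZ2}. These two papers are the closest to ours. Geodesically convex
polynomials of higher degree appear in \cite{WY}, where the connection is allowed
to vary.

The quadratic forms restrict to a linear space of functions on $\Hn$ which is
invariant under isometries. This suggests the following question, which we have
not found in the literature: \emph{in which invariant linear spaces of functions
on $\Hn$ is every nonnegative function convex?} We answer it for all spaces of
continuous functions that are closed under locally uniform convergence, without
assuming smoothness, a growth condition or finite dimension. Let $\W_d$ be the
space of forms of degree $d$ on $\R^{n+1}$ which solve the wave equation. For
$n\ge 2$, Theorem~\ref{th:main} shows that a space has the property exactly when
all its nonnegative members lie in one of
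\[
\W_0\oplus\W_1,\qquad \W_0\oplus\W_2,\qquad \W_0\oplus\W_3,\qquad
\W_1\oplus\W_3,\qquad\text{or, only if $n=2$,}\quad \W_0\oplus\W_5 .
\]
The second space is that of \cite{FNZ1}, and the fourth consists of all cubic
forms. The property fails in degree four in every dimension, but returns in
degree five on the plane. The list, with its one sporadic entry, resembles
Hilbert's list of the cases where nonnegative forms are sums of squares
\cite{Hilbert}, and its analogue for convex forms \cite{AP}.

The spaces $\W_d$ are classical; we take the name \emph{wave-harmonic} from
\cite{CDG}. Invariant spaces without an order condition are studied in the theory
of mean periodic functions \cite{BS} and of eigenspace representations
\cite{Helgason2,JW}. We prove the one fact that we need from the latter theory.

Sections~\ref{sec:not} and~\ref{sec:basic} collect the classical tools. In
Section~\ref{sec:forms} the question for $\W_d$ is reduced to a truncated moment
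problem and solved. Section~\ref{sec:inv} contains the classification of general
invariant spaces, and Section~\ref{sec:opt} the results on local minimizers,
Finsler's lemma and complexity. Final remarks are in Section~\ref{sec:fr}.

\subsection{Notation and Basic Results}\label{sec:not}

Throughout, $n\ge2$. We write $x=(\bar x,x_{n+1})\in\R^n\times\R$. A \emph{form}
is a real homogeneous polynomial. Integrals over spheres and compact groups are
taken with respect to the invariant probability measure, and $\omega$ always
denotes a unit vector of $\R^n$. We set $(c)_k:=c(c+1)\cdots(c+k-1)$. The space
of harmonic forms of degree $k$ on $\R^n$ is denoted by $\Har_k$. The facts in the
first lemma can be found in \cite{Helgason1,Knapp}.

\begin{lemma}\label{le:rep}
\begin{itemize}
\item[(i)] Every form on $\R^n$ is uniquely the sum of a harmonic form and a
multiple of $x_1^2+\cdots+x_n^2$. On the unit sphere, $\Har_k$ is orthogonal to
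the polynomials of degree less than $k$. The spaces $\Har_k$ are nonzero,
irreducible and pairwise inequivalent under $O(n)$.
\item[(ii)] In a continuous representation of a compact group on a Fr\'echet
space, the isotypic components span a dense subspace, and the projections onto
them are given by integration over the group.
\item[(iii)] A finite-dimensional continuous representation of a semisimple Lie
group with finitely many components is a direct sum of irreducible ones.
\end{itemize}
\end{lemma}

The next lemma is the Perron--Frobenius theorem for cones, see
\cite[Chapter~1]{BP}.

\begin{lemma}\label{le:pf}
Let $P$ be a closed convex cone in a finite-dimensional real space $E\ne\{0\}$,
with $P\cap(-P)=\{0\}$ and $P-P=E$. If a linear map of $E$ sends $P$ into $P$,
then its spectral radius is one of its eigenvalues.
\end{lemma}

We also use the description of the polynomials which are nonnegative on a
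half-line, see \cite{PR}.

\begin{lemma}\label{le:half}
A binary form $F(a,b)$ of degree $2m+1$ is nonnegative on $\R^2_+$ if and only if
$F=aS_1+bS_2$, where $S_1,S_2$ are sums of squares of forms of degree $m$.
\end{lemma}

\section{Basic Results About the Hyperbolic Space}\label{sec:basic}

Let $\langle x,y\rangle:=\bar x^\top\bar y-x_{n+1}y_{n+1}$ and
\[
\Hn:=\{p:\langle p,p\rangle=-1,\ p_{n+1}>0\},\qquad
\dL:=\{x:\langle x,x\rangle=0,\ x_{n+1}\ge0\}.
\]
The distance satisfies $\cosh\dist(p,q)=-\langle p,q\rangle$. The unit speed
geodesics are the curves $t\mapsto p\cosh t+v\sinh t$, where $p\in\Hn$,
$\langle p,v\rangle=0$ and $\langle v,v\rangle=1$. A function is
\emph{hyperbolically convex}, or simply \emph{convex}, if it is convex along all
of them. Unless another set is named, \emph{nonnegative} and \emph{bounded from
below} refer to $\Hn$. A form is \emph{copositive} if it is nonnegative on $\dL$.

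The isometry group $G$ of $\Hn$ consists of the linear maps preserving
$\langle\cdot,\cdot\rangle$ and $\Hn$. It is semisimple, has two components, and
acts transitively on the unit speed geodesics. The stabilizer of $p_0:=(0,1)$ is
$O(n)$. Let $B_t\in G$ multiply $x_{n+1}\pm x_1$ by $e^{\pm t}$ and fix
$x_2,\dots,x_n$, and put
\[
\gamma(t):=B_tp_0=(\sinh t,0,\dots,0,\cosh t),\qquad \sigma x:=(-\bar x,x_{n+1}).
\]
Note that $p_0$ is the midpoint of $p$ and $\sigma p$. A function $f$ is
\emph{even} if $f\circ\sigma=f$, and \emph{radial} if it is $O(n)$-invariant. We
regard radial functions also as functions of $r:=\dist(p_0,p)$.

Let $\Delta$ be the Laplace--Beltrami operator of $\Hn$ and
$\Box:=\partial_1^2+\cdots+\partial_n^2-\partial_{n+1}^2$. If $f$ is smooth and
homogeneous of degree $s\in\mathbb C$ on the open cone spanned by $\Hn$, then
differentiating along a geodesic and using Euler's identity gives
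\begin{equation}\label{eq:hess}
\Hess f(p)(v,v)=D^2f(p)(v,v)+sf(p)
\end{equation}
for every unit tangent vector $v$ at $p$. Taking the trace, we obtain on $\Hn$
\begin{equation}\label{eq:lap}
\Delta f=\Box f+\lambda_sf,\qquad \lambda_s:=s(s+n-1).
\end{equation}

A form of given degree is determined by its restriction to $\Hn$, and we identify
the two. Let $\W_d$ be the space of forms $f$ of degree $d$ with $\Box f=0$. By
\eqref{eq:lap}, $\Delta=\lambda_d$ on $\W_d$, so these spaces are linearly
independent. Lemma~\ref{le:rep}(i), in $n+1$ variables and with $x_{n+1}$ replaced
by $ix_{n+1}$, shows that every form of degree $d$ is uniquely the sum of an
element of $\W_d$, its \emph{wave-harmonic part}, and a multiple of
$\langle x,x\rangle$. In particular, on $\Hn$ the quadratic forms make up
$\W_0\oplus\W_2$ and the cubic forms make up $\W_1\oplus\W_3$.

\subsection{Properties of Radial Functions}

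For a smooth radial $g$ we have $\Delta g=g''+(n-1)\coth(r)\,g'$. Integrating twice,
\begin{equation}\label{eq:T}
g=g(0)+T\Delta g,\qquad
Th(r):=\int_0^r\!\!\int_0^t\Big(\frac{\sinh\tau}{\sinh t}\Big)^{n-1}h(\tau)\dd\tau\dd t .
\end{equation}
Since the kernel lies between $0$ and $1$,
\begin{equation}\label{eq:Tk}
|T^kh(r)|\le\frac{r^{2k}}{(2k)!}\max_{[0,r]}|h|.
\end{equation}
Hence a radial solution of $\Delta g=zg$, with $z\in\mathbb C$, is determined by
$g(0)$. Define
\[
\ell_\omega(x):=x_{n+1}-\omega^\top\bar x,\qquad
\varphi_s:=\int\ell_\omega^{\,s}\dd\omega,\qquad s\in\mathbb C .
\]
On $\Hn$ we have $e^{-r}\le\ell_\omega\le e^r$, and
$\Delta\ell_\omega^{\,s}=\lambda_s\ell_\omega^{\,s}$ by \eqref{eq:lap}. Thus the
\emph{spherical function} $\varphi_s$ is the unique radial solution of
$\Delta g=\lambda_sg$ with $g(0)=1$. In particular, $\varphi_0=\varphi_{1-n}=1$ and
$\varphi_1=p_{n+1}$. If $d\ge0$ is an integer, then $\varphi_d\in\W_d$, and this
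form is positive on $\dL\setminus\{0\}$. Moreover,
\begin{equation}\label{eq:growth}
\lim_{r\to\infty}e^{-dr}\varphi_d(r)\in(0,\infty)\quad(d\in[0,\infty)),\qquad
|\varphi_s(r)|\le2\max\{1,e^{r\re s}\}\quad(\re s\ge1-n).
\end{equation}
The limit follows by dominated convergence. The bound follows from
$\ell_\omega\le e^r$ if $\re s\ge0$, and from
$|\ell_\omega^{\,s}|\le1+\ell_\omega^{1-n}$ otherwise.

\subsection{Invariant Spaces}

Let $C(\Hn)$ be the space of real continuous functions on $\Hn$, with the topology
of locally uniform convergence.

\begin{definition}
An \emph{invariant space} is a closed linear subspace $V\subseteq C(\Hn)$ such that
$f\circ Q\in V$ for all $f\in V$ and $Q\in G$. It has the \emph{convexity property}
if every nonnegative $f\in V$ is convex. The linear span of the nonnegative
elements of $V$ is denoted by $V^+$.
\end{definition}

Being closed, an invariant space $V$ contains $\int f\circ Q\dd\nu(Q)$ whenever
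$f\in V$ and $\nu$ is a finite signed measure on $G$ with compact support. Hence it
contains the radial part $f^\natural:=\int_{O(n)}f\circ Q\dd Q$, which satisfies
$f^\natural(p_0)=f(p_0)$. Using a smooth approximate identity on $G$, we see that
every nonnegative $f\in V$ is a limit of smooth nonnegative elements of $V$.

In the coordinates $\bar p\in\R^n$, the Lie algebra of $G$ is spanned by the vector
fields $X_i:=p_{n+1}\partial_i$ and $R_{ij}:=p_i\partial_j-p_j\partial_i$, where
$1\le i,j\le n$, and
\begin{equation}\label{eq:cas}
\Delta=\sum_iX_i^2-\sum_{i<j}R_{ij}^2
=\sum_i\partial_i^2+\sum_{i,j}p_ip_j\partial_i\partial_j+n\sum_ip_i\partial_i .
\end{equation}
If $f\in V$ is smooth, then $X_if$ and $R_{ij}f$ are limits of difference quotients
in $V$. Therefore these functions belong to $V$, and so does $\Delta f$.

\section{Hyperbolically Convex Forms}\label{sec:forms}

In this section we decide the convexity property for the spaces of forms which
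will arise in the classification. The first two statements extend the observation
of \cite{FNZ1} that the behavior of a quadratic form is governed by its values on
$\dL$.

\begin{lemma}\label{le:cop}
Let $f$ be a form of degree $d\ge1$ and $g$ a polynomial of lower degree. If $f+g$
is convex or bounded from below, then $f$ is copositive.
\end{lemma}
\begin{proof}
Along the geodesic $t\mapsto(\omega\sinh t,\cosh t)$ we have
$2^de^{-dt}(f+g)\to f(\omega,1)$ as $t\to\infty$. Under either assumption, $f+g$
has an affine minorant in $t$, so the limit is nonnegative.
\end{proof}

\begin{proposition}\label{pr:cubic}
Every nonnegative cubic form is convex.
\end{proposition}
\begin{proof}
A unit speed geodesic can be written as $e^tx+e^{-t}y$, where $x=(p+v)/2$ and
$y=(p-v)/2$ belong to $\dL$. The restriction of a cubic form $f$ to it is
$h(t)=f(x)e^{3t}+\alpha e^t+\beta e^{-t}+f(y)e^{-3t}$ for some $\alpha,\beta\in\R$.
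Hence $h''(t)=h(t)+8f(x)e^{3t}+8f(y)e^{-3t}$. If $f$ is nonnegative, then so are
all three terms, by Lemma~\ref{le:cop}.
\end{proof}

\begin{proposition}\label{pr:pos}
Let $d\ge1$. For $f\in\W_d$ the following statements are equivalent:
(i) $f$ is copositive; (ii) $f$ is nonnegative; (iii) $f$ is bounded from below.
\end{proposition}
\begin{proof}
By the uniqueness of radial eigenfunctions, $f^\natural=f(p_0)\varphi_d$ on $\Hn$,
and hence as forms. Evaluating at $(-1,0,\dots,0,1)$ gives
\begin{equation}\label{eq:mean}
f(p_0)\int(1+\omega_1)^d\dd\omega=\int f(\omega,1)\dd\omega .
\end{equation}
Applied to $f\circ Q$ for $Q\in G$, this shows that (i) implies (ii). Clearly (ii)
implies (iii), and (iii) implies (i) by Lemma~\ref{le:cop}.
\end{proof}

Next we compute the restriction of $f\in\W_d$ to $\gamma$ from its values on $\dL$.
The \emph{profile} of $f$ is
\[
F(a,b):=\int_{S^{n-2}}f\big(a-b,\,2\sqrt{ab}\,\eta,\,a+b\big)\dd\eta
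=\sum_{k=0}^dF_ka^kb^{d-k},\qquad a,b\ge0 .
\]
It is a binary form because the terms of odd degree in $\eta$ integrate to zero. Put
\[
c:=\frac{n-1}2,\qquad w_k:=\frac{(c)_k\,(c)_{d-k}}{2^d\,(c)_d}>0,\qquad 0\le k\le d .
\]

\begin{lemma}\label{le:profile}
The profiles of the copositive elements of $\W_d$ are exactly the binary forms of
degree $d$ which are nonnegative on $\R^2_+$. If $f\in\W_d$ has profile $F$, then
\begin{equation}\label{eq:profile}
f(\gamma(t))=\sum_{k=0}^dw_kF_k\,e^{(2k-d)t}.
\end{equation}
\end{lemma}
\begin{proof}
The profile is an average of values on $\dL$, so it is nonnegative if $f$ is
copositive. Conversely, let $F\ge0$ on $\R^2_+$. The form
$F\big((x_{n+1}+x_1)/2,(x_{n+1}-x_1)/2\big)$ is copositive and agrees on $\dL$ with
its wave-harmonic part. That part is therefore copositive and has profile $F$.

If $\omega$ is uniformly distributed on the unit sphere, then $a=(1+\omega_1)/2$ has
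density proportional to $a^{c-1}(1-a)^{c-1}$ on $(0,1)$. Thus the mean of
$a^k(1-a)^{d-k}$ is $(c)_k(c)_{d-k}/(2c)_d$. The two integrals in \eqref{eq:mean}
are the means of $(2a)^d$ and of $F(a,1-a)$, which proves \eqref{eq:profile} for
$t=0$. For general $t$, apply this to $f\circ B_t$, whose profile is
$F(e^ta,e^{-t}b)$.
\end{proof}

\begin{definition}
A degree $d$ is \emph{admissible} if $d\in\{1,2,3\}$, or if $d=5$ and $n=2$.
\end{definition}

\begin{theorem}\label{th:wave}
Let $d\ge1$. The space $\W_d$ has the convexity property if and only if $d$ is
admissible. In that case, for $f\in\W_d$, being convex, copositive, nonnegative and
bounded from below are all equivalent.
\end{theorem}
\begin{proof}
Since $G$ is transitive on geodesics, $\W_d$ has the convexity property if and only
if $(f\circ\gamma)''(0)\ge0$ for all nonnegative $f\in\W_d$. By
Proposition~\ref{pr:pos} and Lemma~\ref{le:profile}, this means that
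\begin{equation}\label{eq:moment}
\Lambda(F):=\sum_{k=0}^ds_kF_k\ge0\quad\text{whenever $F\ge0$ on $\R^2_+$},
\qquad s_k:=(2k-d)^2w_k .
\end{equation}

First let $d$ be admissible. If $d\le2$, then $\Lambda(F)=s_0\big(F(0,1)+F(1,0)\big)$,
so \eqref{eq:moment} holds. The case $d=3$ is covered by
Proposition~\ref{pr:cubic}. If $n=2$ and $d=5$, then $c=1/2$ and $(w_0,\dots,w_5)$ is
a positive multiple of $(945,105,45,45,105,945)$. Thus, up to a positive factor,
\[
(s_0,\dots,s_5)=(525,21,1,1,21,525).
\]
This sequence is symmetric. By Lemma~\ref{le:half}, it therefore suffices to test
$F=b(\alpha_0b^2+\alpha_1ab+\alpha_2a^2)^2$, for which
$\Lambda(F)=\sum_{i,j}s_{i+j}\alpha_i\alpha_j$. The matrix
\[
(s_{i+j})_{i,j=0}^2=\begin{pmatrix}525&21&1\\21&1&1\\1&1&21\end{pmatrix}
\]
has leading principal minors $525$, $84$ and $1280$. It is positive definite, and
\eqref{eq:moment} holds.

Now let $d$ be non-admissible. For $F=a^kb^{d-k-2}(\alpha b+\beta a)^2$ we have
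$\Lambda(F)=s_k\alpha^2+2s_{k+1}\alpha\beta+s_{k+2}\beta^2$. Hence \eqref{eq:moment}
fails as soon as $s_ks_{k+2}<s_{k+1}^2$ for some $0\le k\le d-2$. If $d=2m\ge4$,
take $k=m$, since $s_m=0<s_{m+1}$. If $d=2m+1\ge5$, take $k=m+1$ and put
$y:=c+m=(n+d-2)/2$. As $(n,d)\ne(2,5)$, we have $y\ge3$. Using
$w_{j+1}/w_j=(c+j)/(c+d-j-1)$, we obtain
\[
\frac{s_ks_{k+2}}{s_{k+1}^2}=\frac{25}{81}\cdot\frac{(y+2)(y-1)}{(y-2)(y+1)}
=\frac{25}{81}\Big(1+\frac{2}{y-1-2/y}\Big)\le\frac{25}{81}\cdot\frac52<1 .
\]
This proves the first statement. The second follows from it, Lemma~\ref{le:cop} and
Proposition~\ref{pr:pos}.
\end{proof}

The next proposition shows that linear forms can be added only in degree three.

\begin{proposition}\label{pr:linear}
For $d\in\{2,5\}$, the space $\W_1\oplus\W_d$ does not have the convexity property.
\end{proposition}
\begin{proof}
By \eqref{eq:profile},
$(f\circ\gamma)''(0)-f(p_0)=\sum_k\big((2k-d)^2-1\big)w_kF_k$. For $d=2$ and $F=ab$
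this equals $-w_1<0$. For $d=5$ and $F=a^3(a-Nb)^2$ it equals $24w_5-16Nw_4$, which
is negative for large $N$. Take a copositive $f\in\W_d$ with such a profile and put
$g:=f+f\circ\sigma+\varepsilon\varphi_d$, with $\varepsilon>0$ so small that
$(g\circ\gamma)''(0)<g(p_0)$.

Since $g\ge\varepsilon\varphi_d$, the quotient $g/p_{n+1}$ tends to $+\infty$ at
infinity and attains its minimum $\tau$. The function
$h:=g-\tau p_{n+1}\in\W_1\oplus\W_d$ is nonnegative and even, and it vanishes at some
pair $p,\sigma p$. If it were convex, it would vanish at $p_0$. Then $\tau=g(p_0)$ and
$(h\circ\gamma)''(0)=(g\circ\gamma)''(0)-g(p_0)<0$, a contradiction.
\end{proof}

\section{Invariant Spaces with the Convexity Property}\label{sec:inv}

In this section we show that there are no further examples. The main step is a
Harnack inequality forced by the convexity property, which implies that the
nonnegative functions of the space satisfy a common equation $\pi(\Delta)f=0$, with
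$\pi$ a polynomial.

\subsection{Eigenfunctions in an Invariant Space}

For real $d\ge0$, let $\E_d$ be the space of all real solutions of
$\Delta f=\lambda_df$ on $\Hn$. By elliptic regularity, it is an invariant space and
its elements are real analytic. The following lemma is known from the theory of
eigenspace representations \cite{Helgason2,JW}; we include a direct proof.

\begin{lemma}\label{le:eig}
If $U$ is an invariant space with $\{0\}\ne U\subsetneq\E_d$, then $d$ is an integer
and $U=\W_d$.
\end{lemma}
\begin{proof}
Every nonzero invariant subspace of $\E_d$ contains $\varphi_d$, because
$(f\circ Q)^\natural=f(Qp_0)\varphi_d$.

We first prove that $U$ is finite-dimensional. The \emph{initial form} of a nonzero
$f\in\E_d$ is the first nonzero homogeneous term of its Taylor series in $\bar p$ at
$0$. By \eqref{eq:cas} it is harmonic. Let $I_k$ consist of zero and the initial forms
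of degree $k$ of elements of $U$. This is an $O(n)$-invariant subspace of $\Har_k$,
hence it is $\{0\}$ or $\Har_k$. Applying the fields $X_i$, we see that $I_{k+1}\ne\{0\}$
implies $I_k\ne\{0\}$.

Suppose that $I_k=\Har_k$ for all $k$. Let $f\ne0$ lie in an $O(n)$-isotypic component
of $\E_d$, and let $k$ be the degree of its initial form. Taking a Taylor term commutes
with $O(n)$, so the component has type $\Har_k$. By the inequivalence in
Lemma~\ref{le:rep}(i), all its nonzero elements have initial forms of degree $k$.
Choose an element of $U$ with the same initial form as $f$, and let $h\in U$ be its
projection onto this component. The Taylor term of degree $k$ of $f-h$ vanishes, so
$f=h\in U$. Lemma~\ref{le:rep}(ii) now gives $U=\E_d$, a contradiction. Therefore
$I_k=\{0\}$ for all large $k$, and $U$ is finite-dimensional.

Next we prove that $d$ is an integer. Let $q_t:=(\omega\sinh t,\cosh t)$. As
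$t\to\infty$, we have $\cosh\dist(\cdot,q_t)/\cosh t\to\ell_\omega$ locally uniformly.
By \eqref{eq:growth}, the functions $\varphi_d(\dist(\cdot,q_t))/\varphi_d(t)\in U$
converge to $\ell_\omega^{\,d}$. Hence, for $0\ne Y\in\Har_k$, the space $U$ contains
\[
\int\ell_\omega^{\,d}(p)\,Y(\omega)\dd\omega
=\sum_{j\ge k}\binom dj\,p_{n+1}^{d-j}\int(-\omega^\top\bar p)^jY(\omega)\dd\omega .
\]
The last integral is a nonzero form in $\bar p$ when $j=k$, since $Y$ is not orthogonal
to all monomials of degree $k$. If $d$ were not an integer, then $\binom dk\ne0$ and
$I_k\ne\{0\}$ for every $k$, which we have excluded.

Finally, $U+\W_d$ is a direct sum of irreducible subspaces by Lemma~\ref{le:rep}(iii).
Each of them contains $\varphi_d$, so there is only one, and $U=\W_d$.
\end{proof}

\begin{lemma}\label{le:ker}
Let $V$ be an invariant space with the convexity property.
\begin{itemize}
\item[(i)] If $d\ge0$ is real and $V\cap\E_d\ne\{0\}$, then $d$ is an integer and
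$V\cap\E_d=\W_d$.
\item[(ii)] Let $\pi$ be a monic polynomial whose roots are real and nonnegative. Then
the space $U$ of smooth $f\in V$ with $\pi(\Delta)f=0$ is a direct sum of spaces $\W_j$
with $\pi(\lambda_j)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\ell_\omega^{1-n-d}$ is positive and belongs to $\E_d$. If $\omega_1=0$,
its restriction to $\gamma$ is $(\cosh t)^{1-n-d}$, which is not convex. Thus
$V\cap\E_d\ne\E_d$, and (i) follows from Lemma~\ref{le:eig}.

By (i), each linear factor of $\pi(\Delta)$ has a finite-dimensional kernel on the
smooth elements of $V$. Hence $U$ is finite-dimensional, and it is a direct sum of
irreducible subspaces. On each of them $\Delta$ has an eigenvalue $\lambda_j$, with
$j\ge0$ real, which is a root of $\pi$. Since $\Delta$ commutes with $G$, the whole
summand lies in $\E_j$. It equals $\W_j$ by Lemma~\ref{le:eig}.
\end{proof}

\subsection{Characterization of the Convexity Property}

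We begin with a restriction on the coexistence of different growth rates.

\begin{lemma}\label{le:touch}
Let $V$ be an invariant space with the convexity property, and let $g,u\in V$ be even.
If $g>0$, $u(p_0)=0$ and $u/g\to0$ at infinity, then $u=0$.
\end{lemma}
\begin{proof}
Otherwise, after a change of sign of $u$, the quotient $u/g$ attains a maximum $\tau>0$
at some point $p$. The function $\tau g-u\in V$ is nonnegative, hence convex. It vanishes
at $p$ and $\sigma p$ but is positive at their midpoint $p_0$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:finite}
Let $V$ be an invariant space with the convexity property, and let $P$ be the cone of its
smooth, radial, nonnegative elements. Then $\Delta P\subseteq P$, and $E:=P-P$ is
finite-dimensional.
\end{proposition}
\begin{proof}
For $g\in P$, the function $g(\gamma(t))=g(|t|)$ is even and convex. Thus $g'\ge0$ and
$g''\ge0$ on $[0,\infty)$, and $\Delta g\in P$. In particular, all $\Delta^kg$ are
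nonnegative and nondecreasing in $r$.

We may assume that $\dim E\ge2$. Then there is $u\in E\setminus\{0\}$ with $u(0)=0$.
There is also an everywhere positive $g_*\in P$, namely $(g\circ Q)^\natural$ for any
$g\in P$ and $Q\in G$ with $g(Qp_0)>0$.

\emph{Step 1: a Harnack inequality.} We claim that there are arbitrarily large integers
$R$ for which some constant $C_R>0$ satisfies
\begin{equation}\label{eq:harnack}
\Delta g(R)\le C_R\,g(R),\qquad\forall\,g\in P .
\end{equation}
Suppose instead that this fails for every integer $R\ge R_0\ge1$. Since $\Delta g$ is
nonnegative and nondecreasing, \eqref{eq:T} gives $g(R+1)\ge c_R\,\Delta g(R)$, with
$c_R>0$ independent of $g\in P$. Hence, for every $N>0$, some $g\in P$ satisfies
$g(R+1)>Ng(R)$. After scaling, we find $g_R\in P$ with
\[
g_R(R)\le2^{-R},\qquad g_R(R+1)\ge R\max_{[0,R+2]}|u| .
\]
By monotonicity, $g:=g_*+\sum_{R\ge R_0}g_R$ converges locally uniformly. It is a
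positive radial element of $V$, and $|u|\le g/R$ on $[R+1,R+2]$. This contradicts
Lemma~\ref{le:touch} and proves the claim.

\emph{Step 2: a series expansion.} This step is modeled on Bernstein's theorem that
absolutely monotonic functions are analytic. Iterating \eqref{eq:harnack}, we obtain
\begin{equation}\label{eq:iter}
0\le\Delta^kg\le C_R^k\,g(R)\quad\text{on }[0,R],\qquad g\in P,\quad k\ge0 .
\end{equation}
Put $\psi_k:=T^k1$ and $a_k(g):=\Delta^kg(0)$. By \eqref{eq:T},
$g=\sum_{k<m}a_k(g)\psi_k+T^m\Delta^mg$. By \eqref{eq:Tk} and \eqref{eq:iter}, the
remainder tends to zero uniformly on $[0,R]$. Since $R$ can be taken arbitrarily large and
$\Delta^jg\in P$, we conclude that
\begin{equation}\label{eq:series}
\Delta^jg=\sum_{k\ge0}a_{k+j}(g)\,\psi_k\quad\text{in }C(\Hn),\qquad g\in P,\quad j\ge0 .
\end{equation}

\emph{Step 3: a common recurrence.} The function
$(n-1)^{-1}\partial_s\varphi_s|_{s=0}$ is smooth and radial, vanishes at $p_0$, and has
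Laplacian $1$. By \eqref{eq:T} it equals $\psi_1$. As $\psi_1$ is nonconstant and
$\Delta^2\psi_1=0$, Lemma~\ref{le:ker}(ii) shows that $\psi_1\notin V$. By the
Hahn--Banach theorem, there is a continuous linear functional $\mu$ on $C(\Hn)$ which
vanishes on $V$ but not at $\psi_1$. It is bounded by a multiple of the maximum norm on
some ball. Hence, by \eqref{eq:Tk},
\[
M(z):=\sum_{k\ge0}\mu(\psi_k)z^k
\]
is a nonzero entire function. Fix one $R$ satisfying \eqref{eq:harnack}, and let $\chi$ be
the monic polynomial whose roots are the zeros of $M$ in $|z|\le C_R$, with their
multiplicities.

Let $g\in P$. By \eqref{eq:iter}, $A(z):=\sum_{k\ge0}a_k(g)z^{-k-1}$ converges for
$|z|>C_R$. For $j\ge0$, the coefficient of $z^{-j-1}$ in the Laurent series of $MA$ is
\[
\sum_{k\ge0}\mu(\psi_k)a_{k+j}(g)=\mu(\Delta^jg)=0,
\]
where we used \eqref{eq:series}. Thus $MA$ extends to an entire function. Since $M/\chi$
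has no zeros near the disc $|z|\le C_R$, the function $\chi A=MA/(M/\chi)$ also extends to
an entire function. The vanishing of its negative Laurent coefficients says that the
sequence $(a_k(g))$ satisfies the linear recurrence with characteristic polynomial $\chi$.
This polynomial does not depend on $g$. By linearity, the recurrence and
\eqref{eq:series} hold on all of $E$. Therefore $\dim E\le\deg\chi$.
\end{proof}

We can now prove the main result. It leaves out only the trivial case in which all
nonnegative elements of the space are constant.

\begin{theorem}\label{th:main}
Let $V\subseteq C(\Hn)$ be an invariant space containing a nonconstant nonnegative
function. The following conditions are equivalent:
\begin{itemize}
\item[(i)] Every nonnegative function in $V$ is hyperbolically convex;
\item[(ii)] Either $V^+$ is the space $\W_1\oplus\W_3$ of cubic forms, or $V^+$ is $\W_d$
or $\W_0\oplus\W_d$, where $d\in\{1,2,3\}$ or $(n,d)=(2,5)$.
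\end{itemize}
\end{theorem}
\begin{proof}
Assume (ii). For cubic forms, (i) is Proposition~\ref{pr:cubic}. In the other cases, a
nonnegative element of $V$ is a constant plus an element of $\W_d$ which is bounded from
below. It is convex by Theorem~\ref{th:wave}.

Assume (i), and let $P$ and $E$ be as in Proposition~\ref{pr:finite}. Smoothing a nonzero
nonnegative element of $V$ and taking its radial part shows that $E\ne\{0\}$. The cone $P$
consists of the nonnegative elements of $E$, so it satisfies the hypotheses of
Lemma~\ref{le:pf}. Hence the spectral radius of $\Delta$ on $E$ is an eigenvalue. Write it
as $\lambda_d$ with $d\ge0$. Then $\varphi_d\in E$, and $d$ is an integer by
Lemma~\ref{le:ker}(i).

We claim that any other eigenvalue $z\in\mathbb C$ of $\Delta$ on $E$ is $\lambda_0$ or
$\lambda_1$. If such a $z$ exists, then $d>0$. Write $z=\lambda_s$ with
$\re s\ge(1-n)/2$. Since $|s|\,|s+n-1|\le d(d+n-1)$ and $s\ne d$, we have $\re s<d$. The
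real and imaginary parts of $\varphi_s$ belong to $E$. For $t\ge0$, consider
\[
u_t:=\varphi_s\circ B_t+\varphi_s\circ B_{-t}-2\varphi_s(t)\,\varphi_s .
\]
This function vanishes at $p_0$, and it is even because $B_t\sigma=\sigma B_{-t}$. The maps
$B_{\pm t}$ change the distance to $p_0$ by at most $t$, so \eqref{eq:growth} gives
$u_t/\varphi_d\to0$ at infinity. Lemma~\ref{le:touch}, applied to the real and imaginary
parts, yields $u_t=0$.

Write $\varphi_s(p)=\Phi(p_{n+1})$. If $p_1=0$, then $(B_{\pm t}p)_{n+1}=p_{n+1}\cosh t$.
Evaluating $u_t=0$ at such points, we obtain $\Phi(xy)=\Phi(x)\Phi(y)$ for all $x,y\ge1$.
As $\Phi$ is continuous and $\Phi(1)=1$, it follows that $\Phi(x)=x^m$ for some
$m\in\mathbb C$. By \eqref{eq:lap},
\[
\Delta p_{n+1}^m=\lambda_mp_{n+1}^m-m(m-1)p_{n+1}^{m-2},
\]
so $p_{n+1}^m$ is an eigenfunction only for $m\in\{0,1\}$. This proves the claim.

If $d\ge2$, then $\lambda_0$ and $\lambda_1$ cannot both be eigenvalues, by
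Lemma~\ref{le:touch} with $u=p_{n+1}-1$ and $g=\varphi_d$. Thus the roots of the
characteristic polynomial $\pi$ of $\Delta$ on $E$ are the numbers $\lambda_j$, $j\in J$,
where $J$ is $\{d\}$, $\{0,d\}$, or $\{1,d\}$ with $d\ge2$. By Lemma~\ref{le:ker}(i),
\[
U:=\bigoplus_{j\in J}\W_j\subseteq V .
\]

Let $f\in V$ be smooth and nonnegative. For every $Q\in G$ we have
$(f\circ Q)^\natural\in P$, and therefore
\[
\big(\pi(\Delta)f\big)(Qp_0)=\big(\pi(\Delta)(f\circ Q)^\natural\big)(p_0)=0 .
\]
Hence $\pi(\Delta)f=0$, and $f\in U$ by Lemma~\ref{le:ker}(ii). As $U$ is closed, it
contains every nonnegative element of $V$. Conversely, by \eqref{eq:growth}, each $f\in U$
satisfies $|f|\le C\varphi_d$ for some $C$, so it is a difference of nonnegative elements
of $V$. Thus $V^+=U$.

Since $V^+$ contains a nonconstant function, $d\ge1$. By Theorem~\ref{th:wave}, $d$ is
admissible. If $J=\{1,d\}$ with $d\ge2$, then $d=3$ by Proposition~\ref{pr:linear}. This
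proves (ii).
\end{proof}

The characterization in \cite{FNZ1} is stated in terms of boundedness from below. The
corresponding classification is as follows. Recall that a function is \emph{quasi-convex}
if its sublevel sets are geodesically convex.

\begin{corollary}\label{cor:bdd}
For an invariant space $V$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] Every $f\in V$ which is bounded from below is convex;
\item[(ii)] Every $f\in V$ which is bounded from below is quasi-convex;
\item[(iii)] There is an admissible $d$ such that every $f\in V$ which is bounded from below
belongs to $\W_0\oplus\W_d$.
\end{itemize}
\end{corollary}
\begin{proof}
Clearly (i) implies (ii). Assume (ii), and let $f\in V$ be bounded from below. Then
$f+f\circ\sigma$ is even and quasi-convex, so $2f(p_0)\le f(p)+f(\sigma p)$ for all $p$.
Applying this to every $f\circ Q$ shows that $f$ is midpoint convex. Since $f$ is
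continuous, (i) holds.

Condition (i) says that the invariant space $V+\W_0$ has the convexity property. Since
$(V+\W_0)^+$ contains the constants, Theorem~\ref{th:main} shows that it is then $\W_0$ or
$\W_0\oplus\W_d$ with $d$ admissible. This gives (iii). Finally, (iii) implies (i) by
Theorem~\ref{th:wave}.
\end{proof}

\section{Optimization of Forms on the Hyperbolic Space}\label{sec:opt}

In this section we consider the minimization and the recognition of forms. First we show
that in every non-admissible degree the loss of convexity produces non-global local
minimizers.

\begin{proposition}\label{pr:local}
Let $d\ge1$. Every local minimizer on $\Hn$ of every nonnegative $f\in\W_d$ is a global
minimizer if and only if $d$ is admissible.
\end{proposition}
\begin{proof}
For admissible $d$ this follows from Theorem~\ref{th:wave}. Let $d$ be non-admissible, so
that $d\ge4$. In the space of even elements of $\W_d$, let $\mathcal O$ be the open convex
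set of those $f$ which are positive on $\dL\setminus\{0\}$ and satisfy
$(f\circ\gamma)''(0)<0$. By the proof of Theorem~\ref{th:wave}, some copositive $h\in\W_d$
has $(h\circ\gamma)''(0)<0$. Then $h+h\circ\sigma+\varepsilon\varphi_d\in\mathcal O$ for
small $\varepsilon>0$, so $\mathcal O$ is nonempty.

Each $f\in\mathcal O$ tends to $+\infty$ at infinity, and $p_0$ is not a minimizer of $f$.
The finite concave function $f\mapsto\min_{\Hn}f$ is differentiable at some
$f\in\mathcal O$. Evaluation at any minimizer of this $f$ is a supergradient. Hence any two
of its minimizers $p,q$ give the same value to each even element of $\W_d$, and in
particular to each $\ell_\omega^{\,d}+\ell_{-\omega}^{\,d}$. The value of the latter at $p$
is strictly increasing in $|\omega^\top\bar p|$. Its maximum over $\omega$ is
$2\cosh(d\dist(p_0,p))$, attained exactly at $\omega=\pm\bar p/|\bar p|$. Therefore
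$q\in\{p,\sigma p\}$, and $f$ has exactly two minimizers.

Take $\omega=\bar p/|\bar p|$, so that $\ell_\omega(p)<1<\ell_\omega(\sigma p)$. Let $B$ be
a closed ball centered at $\sigma p$ on which $\ell_\omega>1$. Then $f>\min f$ on the
boundary of $B$. For small $\varepsilon>0$, the nonnegative function
$f+\varepsilon\ell_\omega^{\,d}\in\W_d$ thus attains its minimum over $B$ at an interior
point. Its value there exceeds $\min f+\varepsilon$, which exceeds its value at $p$.
\end{proof}

By a version of Finsler's lemma, a quadratic form is copositive if and only if it becomes
positive semidefinite after adding a multiple of $\langle x,x\rangle$; see \cite{FNZ1}.
Passing to the wave-harmonic part also adds a multiple of $\langle x,x\rangle$, and by
Theorem~\ref{th:wave} this makes all copositive forms convex only in admissible degrees. A
multiplier which is not chosen invariantly works in every degree.

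\begin{theorem}\label{th:finsler}
Let $f$ be a form of degree $d\ge3$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] The form $f$ is copositive;
\item[(ii)] There exists $\alpha\ge0$ such that $f(x)-\alpha\langle x,x\rangle x_{n+1}^{d-2}$
is hyperbolically convex.
\end{itemize}
\end{theorem}
\begin{proof}
On $\Hn$ the form in (ii) equals $f+\alpha p_{n+1}^{d-2}$, so (ii) implies (i) by
Lemma~\ref{le:cop}. Assume (i). Any $p\in\Hn$ and any unit tangent vector $v$ at $p$ can be
written as
\[
p=(\omega\sinh r,\cosh r),\qquad v=\cos\theta\,(\omega\cosh r,\sinh r)+\sin\theta\,\zeta,
\]
where $r\ge0$, $\zeta=(\eta,0)$ and $\eta$ is a unit vector orthogonal to $\omega$. With
$\xi:=(\omega,1)$ and $\varepsilon:=e^{-r}\le1$,
\[
2\varepsilon p=\xi+\varepsilon^2\sigma\xi,\qquad
2\varepsilon v=\cos\theta\,(\xi-\varepsilon^2\sigma\xi)+2\varepsilon\sin\theta\,\zeta .
\]
By \eqref{eq:hess}, homogeneity and Euler's identity,
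\[
(2\varepsilon)^d\Hess f(p)(v,v)=\big(d+d(d-1)\cos^2\theta\big)f(\xi)
+2(d-1)\varepsilon\sin(2\theta)\,Df(\xi)\zeta+O(\varepsilon^2),
\]
uniformly in $\omega,\eta,\theta$ and $\varepsilon\in(0,1]$.

We control the middle term by Glaeser's inequality \cite{Glaeser}. The function
$h(t):=f(\omega\cos t+\eta\sin t,1)$ is nonnegative, and $|h''|\le C_0$ for some $C_0>0$
depending only on $f$. Thus $h(0)+th'(0)+C_0t^2/2\ge0$ for all $t$, which means
$|Df(\xi)\zeta|^2\le2C_0f(\xi)$. It follows that
\[
(2\varepsilon)^d\Hess f(p)(v,v)\ge d\,f(\xi)-2(d-1)\varepsilon\sqrt{2C_0f(\xi)}-C_1\varepsilon^2
\ge-C_2\varepsilon^2,
\]
with $C_1,C_2>0$ depending only on $f$. Since $1/\varepsilon\le2p_{n+1}$, we get
$\Hess f(p)(v,v)\ge-C_2p_{n+1}^{d-2}$. On the other hand, \eqref{eq:hess} gives
$\Hess(p_{n+1}^{d-2})(v,v)\ge(d-2)p_{n+1}^{d-2}$. Hence (ii) holds with $\alpha=C_2/(d-2)$.
\end{proof}

On the Euclidean space, deciding convexity of polynomials becomes NP-hard in degree four
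\cite{AOPT}. On $\Hn$ the quadratic case is a matrix inequality in one scalar unknown
\cite{FNZ1}, and Theorem~\ref{th:wave} shows that hardness starts in degree three. We use
Nesterov's encoding of the clique problem by a cubic form \cite{Nesterov}.

\begin{corollary}
Given $n$ and a cubic form on $\R^{n+1}$ with rational coefficients, it is NP-hard to decide
whether the form is hyperbolically convex, even if it is wave-harmonic.
\end{corollary}
\begin{proof}
Consider a graph with $N$ vertices, edge set $\mathcal A\ne\emptyset$ and clique number
$\kappa$. By the Motzkin--Straus theorem \cite{MS}, the maximum of
$\sum_{\{i,j\}\in\mathcal A}y_i^2y_j^2$ over unit vectors $y\in\R^N$ is $(1-1/\kappa)/2$. Put
$n:=N+|\mathcal A|$ and $g(y,z):=\sum_{\{i,j\}\in\mathcal A}y_iy_jz_{ij}$. By Cauchy's
inequality in $z$ and $\max_{[0,1]}t^2(1-t)=4/27$, the maximum of $g$ on the unit sphere of
$\R^n$ is $m_\kappa$, where
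\[
m_k:=\sqrt{\tfrac2{27}\big(1-\tfrac1k\big)} .
\]
Given $1\le k\le N$, we have $m_{k+1}-m_k\ge2/(27k(k+1))$, so a rational
$\tau\in[m_k,m_{k+1})$ can be computed in polynomial time. Let
\[
f(x):=\tau x_{n+1}^3-g(\bar x)+\frac{3\tau}{n+3}\langle x,x\rangle x_{n+1}.
\]
Since $\Box g=0$, $\Box x_{n+1}^3=-6x_{n+1}$ and
$\Box(\langle x,x\rangle x_{n+1})=2(n+3)x_{n+1}$, we have $f\in\W_3$. By
Theorem~\ref{th:wave}, $f$ is convex if and only if $f(\omega,1)=\tau-g(\omega)\ge0$ for all
$\omega$, that is, if and only if $\kappa\le k$.
\end{proof}

\section{Final Remarks}\label{sec:fr}

Theorem~\ref{th:main} places the quadratic forms of \cite{FNZ1} in a complete list. Among the
invariant spaces which have the convexity property and are spanned by their nonnegative
elements, there are four maximal ones if $n\ge3$, and five if $n=2$. The non-homogeneous
quadratic functions of \cite{FNZ2} form the space $\W_0\oplus\W_1\oplus\W_2$, which is not on
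the list. Rescaling the metric changes neither the isometries nor the convex functions, so the
list is the same for every constant negative curvature.

The question also makes sense on the other symmetric spaces of noncompact type, such as the
positive definite matrices of determinant one. Our proof reduces radial functions to functions
of one variable, and convexity to a moment problem on a half-line. Neither reduction is
available in higher rank, and we leave the classification there open.

\end{document}
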